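# NECESSARY OPTIMALITY CONDITIONS FOR GUARANTEED CAPTURE OF CLOSED TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fritz John rule is proved for nonanticipative strategies that must steer a bounded Lipschitz differential inclusion in $R^n$ exactly into a closed target, for every disturbance and under a state constraint. The target may have empty interior, and neither convex values nor smooth sections are needed. We assume a first-order superiority condition at the target. The costate is random and solves the Hamiltonian inclusion up to a martingale. The same conditions hold at capturable boundary points of the capture set. Examples show that the rule can fail when superiority is not strict, and that the direction of the costate can be forced to perform a Brownian motion.

*Key words and phrases.* Fritz John and Kuhn–Tucker conditions, differential inclusion, guaranteed control, pursuit, barrier, martingale.

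## 1. Introduction

The extremal principle of Ioffe and Tihomirov [6] treats the control as a parameter in a set without structure. Khanh and Luu [8] extended it to multifunctions, with constraints $G(x,u)\subset -M$ and $0\in P(x,u)$. Their cone $M$ has interior points. The second constraint, for which no interior is available, is handled by smooth sections of $P$ and the Lusternik theorem. They ask for a treatment without sections and for applications to differential inclusions.

In a control problem, $G(x,u)\subset -M$ says that a requirement is met for *every* disturbance, and the natural parameter is a strategy. This note concerns the case where the two difficulties of [8] meet: all outcomes must lie in a set which may have empty interior. The basic instance is exact capture in a pursuit game. There is then an equality constraint for each disturbance, and the outcome need not depend continuously on the disturbance.

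Adjoint equations for such games go back to Isaacs [7]. They are derived under piecewise smoothness assumptions on the solution, with separate equations on singular surfaces [13]. Nonsmooth barriers are studied in [2], and sufficient conditions for linear pursuit in [15]. The minimax principles of [17], [18] concern a minimizer who uses open-loop controls. Ledyaev and Mishchenko [11], [12] obtained optimality conditions for strategies. I could not consult their full texts, and claim no priority for the idea of a maximum principle for strategies.

Random costates also have precedents. Martingales occur in Krasovskii's stochastic program synthesis for linear-convex games [9]. Evans's adjoint method [4] and its stochastic form [1] produce noisy characteristics of nonconvex Hamilton–Jacobi equations. Our proof uses a discrete form of that method, together with the extremal aiming and the guides of [10]. What is new, to my knowledge, is a nondegenerate multiplier rule for nonlinear guaranteed control with a closed target, valid for any given optimal strategy under a condition checked at the target alone.

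Throughout, $B$ is the closed unit ball, $L\ge1$, and the following is assumed.

- $V$ is a nonempty set. $P:R^n\times V\rightsquigarrow R^n$ has nonempty compact values, $P(x,v)\subset LB$ and $P(x,v)\subset P(x',v)+L|x-x'|B$.
- The set $\mathcal V$ of disturbances $v:[0,\infty)\to V$ contains the constants and is closed under concatenation. Each map $t\mapsto P(x,v(t))$ is measurable.
- $g,h:R^n\to R$ are $L$-Lipschitz and $S\subset R^n$ is closed.

**Definition 1.** A *strategy* $u$ from $x_0$ assigns to each $v\in\mathcal V$ a *play* $(x[v],\vartheta[v])$. Here $x[v]$ is a Lipschitz arc which starts at $x_0$, solves $\dot x\in P(x,v(t))$ on $[0,\vartheta[v]]$ and is constant afterwards. We require that $\sup_v\vartheta[v]<\infty$, and that $v=v'$ on $[0,t)$ imply
$$x[v]=x[v']\ \text{on }[0,t],\qquad \min\{\vartheta[v],t\}=\min\{\vartheta[v'],t\}.$$

We study the problem
$$
\begin{gathered}
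\min\ J(u):=\sup_{v\in\mathcal V} g\big(x[v](\vartheta[v])\big),\\
h(x[v](t))\le0,\qquad x[v](\vartheta[v])\in S\qquad\text{for all }t\ge0,\ v\in\mathcal V.
\end{gathered}\tag{P}
$$
Fixed duration, minimal time and Lipschitz dependence on time are included by making time a coordinate. The Hamiltonian is
$$H(x,p)=\sup_{v\in V}\ \min_{w\in P(x,v)}\langle p,w\rangle .$$
We write $d_S$ for the distance to $S$, $N_S$ for the limiting normal cone, and $\partial$ for Clarke's generalized gradient [3].

**Definition 2.** The *superiority condition* holds at $x\in S$ if there is $b\in R^n$ such that
$$\langle\zeta,b\rangle<0\quad\text{for all }\zeta\in N_S(x)\setminus\{0\}\text{ with }H(x,\zeta)\ge0 .$$

It is automatic if $S$ is epi-Lipschitzian. Remark 1 explains its meaning for targets without interior.

For a feasible strategy $u_0$, fix $T>\sup_v\vartheta[v]$. Let $\mathcal B(u_0)$ be the closure of its set of plays in $C([0,T],R^n)\times[0,T]$, and let $S(u_0)\subset S$ be the compact set of the corresponding endpoints.

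**Definition 3.** A *random extremal* of $u_0$ is defined on a filtered probability space satisfying the usual conditions. It consists of an adapted process $X$, a stopping time $\vartheta$, bounded predictable processes $p,q$, and bounded random elements $\lambda\ge0$, $\xi,\zeta\in R^n$, $\mu$, $m$. Here $\mu$ is a nonnegative measure and $m$ an $R^n$-valued measure on $[0,T]$. Almost surely:

(a) $(X,\vartheta)\in\mathcal B(u_0)$;

(b) for a.e. $t<\vartheta$,
$$(q_t,\dot X_t)\in\partial H(X_t,p_t),\qquad H(X_t,p_t)=0,$$
while $q_t=0$ and $H(X_t,p_t)\ge0$ for a.e. $t>\vartheta$;

(c) $\xi\in\lambda\partial g(X_T)$, $\zeta\in\overline{\rm co}\,N_S(X_T)$, and $m$ has a density $\frac{dm}{d\mu}(t)\in\partial h(X_t)$;

(d) $\lambda\,(g(X_T)-J(u_0))=0$, and $h(X_t)=0$ for $\mu$-a.e. $t$.

In addition, for a.e. $t$,
$$p_t=\mathbb E\Big[\xi+\zeta+m((t,T])+\int_t^Tq_s\,ds\ \Big|\ \mathcal F_t\Big].\tag{1}$$
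The extremal is *nontrivial* if
$$\mathbb E\Big[\lambda+\|\mu\|+\int_0^\vartheta|p_t|\,dt\Big]>0 .\tag{2}$$

The vector $\zeta$ is deliberately absent from (2). If $S$ has two opposite normals, a coin tossed at time $T$ gives $\zeta\ne0$ and $p\equiv0$, which carries no information.

## 2. Necessary optimality conditions

Our main result is the following Fritz John rule.

**Theorem 1.** *Let $x_0\notin S$ and let $u_0$ be optimal for $(P)$. Assume the superiority condition at every point of $S(u_0)$. Then $u_0$ has a nontrivial random extremal.*

The proof needs three lemmas. The first is a nonanticipative form of Filippov's construction [5].

**Lemma 1.** *Let $z\in R^n$, $|p|\le1$ and $s\ge0$. There are solutions $y[v]$ of $\dot y\in P(y,v(t))$, $y(s)=z$, depending nonanticipatively on $v$, such that*
$$\langle p,y[v](s+t)-z\rangle\le tH(z,p)+L^2t^2\qquad(t\ge0).$$

*Proof.* Take $s=0$ to simplify notation, and break all ties lexicographically. Let $w_0(t)$ minimize $\langle p,\cdot\rangle$ on $P(z,v(t))$. Put $y_{i+1}(t)=z+\int_0^tw_i$, and let $w_{i+1}(t)$ be the point of $P(y_{i+1}(t),v(t))$ nearest to $w_i(t)$. These functions are measurable and nonanticipative, and
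$$|w_{i+1}(t)-w_i(t)|\le L(Lt)^{i+1}/(i+1)!.$$
So the $y_i$ converge to a solution $y$ with $|\dot y-w_0|\le\min\{L(e^{Lt}-1),2L\}\le2L^2t$. Since $\langle p,w_0\rangle\le H(z,p)$, the estimate follows. □

The second lemma takes the place of the Lusternik theorem. It attaches to the target solid cones from which exact capture can be guaranteed.

**Lemma 2.** *Assume the superiority condition on a compact set $S_0\subset S$. There are $r,r_0\in(0,1)$ and a smooth compactly supported vector field $b$, $|b|\le1$, with the following property. If $\varsigma\ge0$ and*
$$d_S(z-\varsigma b(z))\le r\varsigma,\qquad d_{S_0}(z)+\varsigma\le r_0,\tag{3}$$
*then, starting from $z$ at any time, some strategy ends in $S$ within time $2\varsigma/r$ for every disturbance. If $H(x,\zeta)<0$ for all $x\in S_0$ and all nonzero $\zeta\in N_S(x)$, one can take $b=0$.*

*Proof.* Since $N_S$ has closed graph, a vector which serves in Definition 2 at one point serves at nearby points. A partition of unity gives a field $b$ with $\min\{H(x,\zeta),\langle\zeta,b(x)\rangle\}<0$ for $x\in S_0$ and unit $\zeta\in N_S(x)$. In the last case of the lemma, $b=0$ has this property. By compactness there is $r\in(0,1)$ such that
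$$\min\{H(y,\zeta),\langle\zeta,b(z)\rangle\}\le-2r\tag{4}$$
whenever $y$, $z$ and $c\in S$ lie within $r$ of one point of $S_0$ and $\zeta\in N_S(c)$ is a unit vector. Put $r_0=r/(2+2L/r)$.

Let (3) hold, freeze $b=b(z)$, and define
$$s(y)=\inf\{s\ge0:\ d_S(y-sb)\le rs\}.$$
Then $s(z)\le\varsigma$ and $d_S(y)\le2s(y)$. If $s(y)=0$ at the current state $y$, we stop.

Suppose $0<s=s(y)\le\varsigma$ and $|y-z|\le2L\varsigma/r$. Let $c\in S$ be nearest to $y-sb$. Then $\zeta=(y-sb-c)/(rs)$ is a unit normal at $c$. The function $s'\mapsto|y-s'b-c|-rs'$ is positive on $[0,s)$ and vanishes at $s$, so $\langle\zeta,b\rangle\ge-r$. By the choice of $r_0$, (4) applies and gives $H(y,\zeta)\le-2r$.

Use Lemma 1 with $p=\zeta$ during the time $t=r^2s/(2L^2)$. The new state $y'$ satisfies
$$|y'-sb-c|\le rs-2rt+L^2t^2+\frac{L^2t^2}{2rs}\le rs-rt .$$
For $s'=s-rt/2$ this yields $|y'-s'b-c|\le rs'$. Hence $s(y')\le s(y)-rt/2$.

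Repeat this step. The durations add up to at most $2\varsigma/r$, so the restrictions on $y$ persist. The values $s(y)$ decrease geometrically, so the last state, or the limit of the states, belongs to $S$. Every decision depends only on the past. □

The third lemma takes the place of the separation theorem.

**Lemma 3.** *Let $\Lambda\ge1$, $x_0\in R^d$ and $\mathcal C=C([0,T],R^d)$. Assume that*

*(i) $\mathcal H:R^d\times R^d\to R$ is positively homogeneous in $p$, and*
$$|\mathcal H(x,p)-\mathcal H(x',p')|\le\Lambda|p||x-x'|+\Lambda|p-p'|;$$

*(ii) $\mathcal B$ is a nonempty set of $\Lambda$-Lipschitz arcs starting at $x_0$, and for $y\in\mathcal B$, $0\le s<t\le T$, $|e|\le1$ there is $y'\in\mathcal B$, equal to $y$ on $[0,s]$, with*
$$\langle e,y'(t)-y(s)\rangle\ge(t-s)\mathcal H(y(s),e)-\Lambda(t-s)^2;$$

*(iii) $\Phi:\mathcal C\to R$ is $\Lambda$-Lipschitz and $\Phi\le0$ on $\mathcal B$.*

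*Then at least one of the following holds.*

*(A) There are $\gamma>0$, a grid $t_k=k\tau$, $\tau=T/N$, and maps $\pi_k=\pi_k(y_0,\dots,y_k)\in B$ with this property: $\Phi(y)\le-\gamma$ for every $\Lambda$-Lipschitz arc whose values $y_k=y(t_k)$ satisfy $|y_0-x_0|\le\gamma$ and*
$$\langle\pi_k,y_{k+1}-y_k\rangle\le\tau\mathcal H(y_k,\pi_k)+\Lambda\tau^2\qquad(0\le k<N).\tag{5}$$

*(B) On a filtered probability space satisfying the usual conditions there are an adapted process $X$, bounded predictable processes $p,q$ and a random vector measure $\nu$ such that, almost surely,*
$$X\in\overline{\mathcal B},\quad\Phi(X)=0,\quad\nu\in\partial\Phi(X),\quad(q_t,\dot X_t)\in\partial\mathcal H(X_t,p_t)\ \text{ a.e.},$$
*and $p_t=\mathbb E[\nu((t,T])+\int_t^Tq_s\,ds\mid\mathcal F_t]$ for a.e. $t$.*

*Proof.* **Step 1. Smoothing.** Fix an integer $j$ with $\eta:=\Lambda(1+\Lambda T)/j\le1$. Let $\Pi_j$ be piecewise linear interpolation at the nodes $iT/j$. Regard $\Phi\circ\Pi_j$ as a function of the nodal values, and mollify it with perturbations of size at most $1/j$ at each node. The resulting functional $\Phi_j$ is smooth and $\Lambda$-Lipschitz, and $|\Phi_j-\Phi|\le\eta$ on $\Lambda$-Lipschitz arcs.

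Let $N$ be a large multiple of $j$, with $\tau=T/N\le1/j$. Constants $C$ are independent of $j$ and $N$. Constants $C_j$ are independent of $N$.

Let $\mathcal H^\tau$ be a mollification of $\mathcal H$ of radius $\tau$. By (i) and Euler's identity,
$$
\begin{gathered}
|\mathcal H^\tau_p|\le\Lambda,\qquad|\mathcal H^\tau_x|\le\Lambda(|p|+1),\\
|\mathcal H^\tau-\mathcal H|\le\Lambda\tau(1+|p|),\qquad|\mathcal H^\tau-\langle p,\mathcal H^\tau_p\rangle|\le\Lambda\tau .
\end{gathered}\tag{6}
$$
Let $\rho$ be the probability density on $R^d$ proportional to $\exp(-|z|/(2\Lambda\tau))$. For $\varphi\in C^1(R^d)$ with bounded gradient put
$$p(\varphi)=\int\rho\,\nabla\varphi=-\int\varphi\,\nabla\rho,\qquad \mathcal T_x\varphi=\int\varphi\rho+\tau\mathcal H^\tau(x,p(\varphi)).$$
The derivative of $\mathcal T_x$ at $\varphi$ is integration against
$$\tilde\rho=\rho-\tau\langle\mathcal H_p^\tau(x,p(\varphi)),\nabla\rho\rangle .$$
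This is a probability density with mean $\tau\mathcal H^\tau_p(x,p(\varphi))$, and $\rho/2\le\tilde\rho\le3\rho/2$. Thus $\mathcal T_x$ preserves order and commutes with adding constants. Also, by (6),
$$\Big|\mathcal T_x\varphi-\int\varphi\tilde\rho\Big|\le\Lambda\tau^2.\tag{7}$$

Put $\omega(z)=(|z|^2+\tau)^{1/2}$. Let $\ell_k=\Lambda$ if $t_k$ is a node of $\Pi_j$, and $\ell_k=0$ otherwise. Define $a_N=\Lambda$ and $a_k=(1+\Lambda\tau)a_{k+1}+\ell_k+\tau$, so that $1\le a_k\le C_j$. For $x_k=x_0+z_1+\dots+z_k$ and points $y_0,\dots,y_k$ set
$$\omega_k=\omega(x_k-y_k),\qquad\Delta_k=\sum_{i<k}\ell_i\omega_i+a_k\omega_k .$$
Identifying sequences with broken lines, we have $|\Phi_j(x)-\Phi_j(y)|\le\Delta_N$.

Below, $\mathcal T_{x_k}$ acts on the variable $z_{k+1}$. If $|y_{k+1}-y_k|\le\Lambda\tau$ and $e=\pm\nabla\omega(x_k-y_k)$, then, with matching signs,
$$
\pm\mathcal T_{x_k}[\pm\Delta_{k+1}]\le\Delta_k-\tau\omega_k\pm a_{k+1}\big(\tau\mathcal H(y_k,e)-\langle e,y_{k+1}-y_k\rangle\big)+C_j\tau^{3/2}.\tag{8}
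$$
To see this, expand $\omega$ at $x_k-y_k$, using $|\nabla^2\omega|\le\tau^{-1/2}$, $\int z\rho=0$ and $\int|z|^2\rho\le C\tau^2$. The remainder in the integral is at most $C_j\tau^{3/2}$, and $|p(\pm\Delta_{k+1})-a_{k+1}e|\le C_j\tau^{1/2}$. Now use (6), homogeneity and $|\mathcal H(x_k,e)-\mathcal H(y_k,e)|\le\Lambda\omega_k$.

**Step 2. A backward recursion.** Let $\mathcal E\subset B$ be a finite $\tau$-net of $B$ with at least two points. To each word $w\in\mathcal E^k$, $k\le N$, attach an arc $y^w\in\mathcal B$. The arc of the empty word is arbitrary, and $y^{we}$ is given by (ii) for $y^w,t_k,t_{k+1},e$.

We use the smooth minimum
$$\operatorname{smin}_eA_e=-\epsilon\log\Big(\frac1{|\mathcal E|}\sum_e\exp(-A_e/\epsilon)\Big),\qquad\epsilon=\frac{\tau^2}{\log|\mathcal E|}.$$
It lies between $\min A_e$ and $\min A_e+\tau^2$. Its partial derivatives $c_e$ form a probability vector.

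For $\delta\in[0,1]$ and $w\in\mathcal E^k$ define functions of $(z_1,\dots,z_k,\delta)$ by
$$W_N^w=\Phi_j(x),\qquad W_k^w=\delta\tau\omega_k+\operatorname{smin}_e\mathcal T_{x_k}W_{k+1}^{we},$$
where $y_k=y^w(t_k)$. Let $p_e$ and $\tilde\rho_e$ be the quantities of Step 1 for $x=x_k$ and $\varphi=W^{we}_{k+1}$. Backward induction shows that $W^w_k$ is $C^1$ and that, for $1\le i\le k$,
$$\nabla_{z_i}W^w_k=\delta\tau\nabla\omega(x_k-y_k)+\sum_ec_e\Big(\tau\mathcal H^\tau_x(x_k,p_e)+\int\tilde\rho_e\nabla_{z_i}W^{we}_{k+1}\Big),\tag{9}$$
$$\partial_\delta W^w_k=\tau\omega_k+\sum_ec_e\int\tilde\rho_e\,\partial_\delta W^{we}_{k+1}.\tag{10}$$
Indeed, by (6) a bound $M$ for the $z$-gradients at level $k+1$ gives the bound $M+\Lambda\tau(M+1)+\tau$ at level $k$. So all these gradients, and all $p_e$, are bounded by $C$. The derivatives (10) are nonnegative and grow at most linearly. These bounds justify differentiation under the integrals.

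**Step 3. Bounds for $W_0(\delta)$.** We claim that
$$W^w_k\le\eta+\Delta_k+C_j(N-k)\tau^{3/2},\qquad\text{where }y_i=y^w(t_i).$$
For $k=N$ this follows from (iii). For the inductive step choose a letter of $\mathcal E$ within $\tau$ of $\nabla\omega(x_k-y_k)$. By (ii), the expression in large parentheses in (8) is then at most $3\Lambda\tau^2$. Monotonicity and the upper signs in (8) prove the claim. In particular,
$$W_0(\delta)\le\eta+C_j\sqrt\tau.\tag{11}$$

For $\delta=0$ the functions do not depend on $w$, and $W_k=\mathcal T_{x_k}W_{k+1}$. For arbitrary $y_0,\dots,y_k$ put
$$\Psi_k(y_0,\dots,y_k)=\inf_{z_1,\dots,z_k}(W_k+\Delta_k).$$
Then $\Psi_N\ge\Phi_j(y)$. Apply $\mathcal T_{x_k}$ to $W_{k+1}\ge\Psi_{k+1}-\Delta_{k+1}$. If $|y_{k+1}-y_k|\le\Lambda\tau$, the lower signs in (8) give
$$W_k+\Delta_k\ge\Psi_{k+1}+a_{k+1}\big(\tau\mathcal H(y_k,e)-\langle e,y_{k+1}-y_k\rangle\big)-C_j\tau^{3/2},$$
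where $e=-\nabla\omega(x_k-y_k)$. Taking $y_{k+1}=y_k$ shows inductively that $\Psi_k$ is finite.

Let $\pi_k(y_0,\dots,y_k)$ be the vector $e$ at a point where the infimum is attained within $\tau^2$. Along a $\Lambda$-Lipschitz arc satisfying (5) we get $\Psi_{k+1}\le\Psi_k+C_j\tau^{3/2}$. Hence
$$\Phi(y)\le W_0(0)+\eta+a_0|y_0-x_0|+C_j\sqrt\tau.\tag{12}$$

Now fix $N=N(j)$ so large that $C_j\sqrt\tau\le\eta$ in (11) and (12). If $W_0(0)\le-4\eta$ for some $j$, then (A) holds with $\gamma=\eta/a_0$. Otherwise $-4\eta\le W_0(\delta)\le2\eta$ for all $j$ and $\delta$. The mean value theorem then provides $\delta\in(0,\sqrt\eta)$ with
$$W_0'(\delta)\le6\sqrt\eta.\tag{13}$$
We fix this $\delta$ and derive (B).

**Step 4. A random trajectory.** Given $z_1,\dots,z_k$ and $w=e_1\dots e_k$, draw $e_{k+1}$ with probabilities $c_e$. Then draw $z_{k+1}$ with density $\tilde\rho_{e_{k+1}}$. Let $\mathcal G_k$ be generated by the first $k$ pairs $(e_i,z_i)$, and $\mathcal G_k^+$ by $\mathcal G_k$ and $e_{k+1}$. For $t\in[t_k,t_{k+1})$ put
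$$\mathcal F_t=\mathcal G_k^+,\qquad p_t=p_{e_{k+1}},\qquad(q_t,\dot X_t)=\nabla\mathcal H^\tau(x_k,p_t),\qquad X_0=x_0 .$$
Let $\nu=\Phi_j'(x)$, a measure of norm at most $\Lambda$ carried by the grid. Let $Y=y^{e_1\dots e_N}\in\mathcal B$.

The sequence $x_k-X_{t_k}$ is a martingale whose increments have second moments at most $C\tau^2$. So $\mathbb E\|x-X\|^2\le C\tau$. By (10) and (13), $\mathbb E\sum_{k<N}\tau\omega_k\le6\sqrt\eta$. Since $X$ and $Y$ are $\Lambda$-Lipschitz,
$$\|X-Y\|\to0\quad\text{in probability as }j\to\infty.\tag{14}$$
By (7), $W_k\le\mathbb E[W_{k+1}|\mathcal G_k]+\delta\tau\omega_k+C\tau^2$ along the process. Summation gives $\mathbb E\Phi_j(x)\ge-10\eta-C\tau$, and therefore
$$\liminf_j\mathbb E\Phi(X)\ge0.\tag{15}$$

We use twice the following observation. If $R_t=\mathbb E[A_t|\mathcal F_t]$ for some filtration, and $|A_t|\le C$, then for $s<t$
$$\mathbb E|R_t-R_s|^2\le\mathbb E|R_t|^2-\mathbb E|R_s|^2+2C\,\mathbb E|A_t-A_s|.\tag{16}$$
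This holds because $\mathbb E\langle R_s,R_t-R_s\rangle=\mathbb E\langle R_s,A_t-A_s\rangle$.

First, put
$$D_k=\mathbb E\Big[\nu([t_k,T])+\tau\sum_{i=k}^{N-1}\big(q_{t_i}+\delta\nabla\omega(x_i-y_i)\big)\ \Big|\ \mathcal G_k\Big].$$
By (16), $\sum_k\mathbb E|D_{k+1}-D_k|^2\le C$. By (9), $D_k=\nabla_{z_k}W_k$ for $k\ge1$. Thus $p_{t_k}$ is the $\rho$-average of $D_{k+1}$, while $\mathbb E[D_{k+1}|\mathcal G_k^+]$ is its $\tilde\rho$-average. Since $\rho\le2\tilde\rho$,
$$\big|p_{t_k}-\mathbb E[D_{k+1}|\mathcal G_k^+]\big|^2\le2\,\mathbb E\big[|D_{k+1}-D_k|^2\,\big|\,\mathcal G_k^+\big].$$
With $A_t=\nu((t,T])+\int_t^Tq_s\,ds$ and $R_t=\mathbb E[A_t|\mathcal F_t]$ we conclude that
$$\mathbb E\int_0^T|p_t-R_t|^2dt\le C(\tau+\delta^2)\to0.\tag{17}$$

Second, $A$ has total variation at most $C$, so (16) gives $\mathbb E\int_0^{T-s}|R_{t+s}-R_t|^2dt\le Cs$. Hence $R$ is bounded in mean square in the Sobolev space $W^{1/4,2}(0,T)$, which embeds compactly in $L^2$. (This is a simple form of the tightness criterion of [14].)

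**Step 5. Passage to the limit.** Use the uniform norm for $X$ and $x$, the $L^2$ norm for $p$, and the weak* topologies on bounded balls for $q$ and $\nu$. By Step 4, a subsequence of $(X,x,p,q,\nu)$ converges in law, and the first two limits coincide. By Skorokhod's theorem we may suppose that it converges almost surely. We denote the limit by $(X,p,q,\nu)$ and mark the approximations with $j$.

By (14), $X\in\overline{\mathcal B}$. So $\Phi(X)\le0$, and (15) gives $\Phi(X)=0$. For $\varphi\in\mathcal C$,
$$\langle\nu^j,\varphi\rangle\le\sup\{\Phi^\circ(y;\Pi_j\varphi):\ \|y-\Pi_jx^j\|\le1/j\}.$$
Clarke's directional derivative $\Phi^\circ$ is upper semicontinuous, so $\nu\in\partial\Phi(X)$.

At a fixed sample point, $p^j_t\to p_t$ a.e. along a subsequence. By upper semicontinuity of $\partial\mathcal H$, the distance from $(q^j_t,\dot X^j_t)$ to $\partial\mathcal H(X_t,p_t)$ tends to zero along it. Weak convergence and convexity give $(q_t,\dot X_t)\in\partial\mathcal H(X_t,p_t)$ a.e.

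Let $\mathcal F_t$ now be generated by the restrictions of $X,p,q$ to $[0,t]$. Then $\mathcal F_{t-}=\mathcal F_t$, and left Lebesgue averages provide predictable versions of $p$ and $q$. Let $s<t$, and let $f$ be a bounded continuous function of the restrictions to $[0,s]$. The integral $\int_s^tA$ is continuous in $(q,\nu)$, so (17) gives
$$\mathbb E\Big[f\int_s^t(p-A)\Big]=0 .$$
Differentiate in $t$, for rational $s$ and countable determining families of functions $f$. This yields $p_t=\mathbb E[A_t|\mathcal F_t]$ for a.e. $t$.

Finally, $L^2(\mathcal F_T)$ is separable, so $\mathcal F_{t+}$ and $\mathcal F_t$ agree up to null sets for all but countably many $t$. We may therefore pass to the usual augmentation. □

*Proof of Theorem 1.* Take $r,r_0,b$ from Lemma 2 for $S_0=S(u_0)$, and put $K=2L^2/r$. We add two scalar states: a clock $a$, and a variable $\sigma$ which opens the cones of Lemma 2. Their costates are $\alpha$ and $\beta$. Set
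$$\mathcal H=2\min\{0,H(x,p)+\alpha\}+\min\{0,\beta\}.$$
Let $\mathcal B$ consist of the arcs $t\mapsto(x[v](t),\min\{t,\vartheta[v]\},0)$ produced by $u_0$. For an arc $(x,a,\sigma)$ write $z=x(T)$ and $\varsigma=\sin\sigma(T)$. Let $\Phi$ be the maximum of the four numbers
$$
\begin{gathered}
g(z)-J(u_0)+K\varsigma,\qquad\max_th(x(t))+K\varsigma,\\
d_S(z-\varsigma b(z))-r\varsigma,\qquad d_{S_0}(z)+\varsigma-r_0 .
\end{gathered}\tag{18}
$$

For large $\Lambda$, assumptions (i) and (iii) of Lemma 3 hold. To check (ii), let $e=(p,\alpha,\beta)$. At time $s$ switch the disturbance to a constant which attains $H(x(s),p)$ within $t-s$. Since $\dot a\in\{0,1\}$, the new play satisfies on $[s,t]$
$$\langle p,\dot x\rangle+\alpha\dot a\ge\dot a\,\big(H(x(s),p)+\alpha\big)-(1+L^2)(t-s).$$
The first term on the right is at least the value of $\mathcal H$ at time $s$, and (ii) follows.

*Alternative (A) is impossible.* Suppose it holds. We build a strategy, together with an auxiliary arc, in $N$ steps. Let $\pi_k=(p,\alpha,\beta)$.

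- If $H(x(t_k),p)+\alpha<0$, run the system for the real time $2\tau$ according to Lemma 1. Record the motion at double speed on $[t_k,t_{k+1}]$, with $\dot a=2$.
- Otherwise let no real time pass, and keep $x$ and $a$ constant on $[t_k,t_{k+1}]$.

In both cases take $\dot\sigma=1$ if $\beta<0$, and $\dot\sigma=0$ if not. For $\Lambda\ge4L^2+3$ the auxiliary arc is $\Lambda$-Lipschitz and satisfies (5), whatever the disturbance. So all four numbers in (18) are at most $-\gamma$. In particular, $\varsigma>0$ and (3) holds.

Finish the play by Lemma 2. This changes $g$ and $h$ by at most $K\varsigma$. We obtain a feasible strategy with $J\le J(u_0)-\gamma$, contrary to optimality.

*The multipliers.* Hence (B) holds. The random arc has the form $(X_t,\min\{t,\vartheta\},0)$, where $\vartheta$ is a stopping time and (a) is satisfied. The fourth number in (18) is inactive.

Apply the chain rule and the rules for maxima [3, Sections 2.3 and 2.8]. They give $\lambda,\mu,\xi,\zeta,m$ as in (c) and (d), and $\kappa\ge0$, with
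$$\lambda+\|\mu\|+\kappa=1,\qquad\zeta\in\kappa\,\partial d_S(X_T).$$
The three components of $\nu$ are
$$(\xi+\zeta)\delta_T+m,\qquad0,\qquad\big(K(\lambda+\|\mu\|)-\langle\zeta,b(X_T)\rangle-r\kappa\big)\delta_T,$$
where $\delta_T$ is the Dirac measure. The condition on $m$ means that $\int\varphi\,dm\le\int h^\circ(X_t;\varphi(t))\,d\mu$ for all continuous $\varphi$. So these decompositions, as a multifunction of $(X,\nu)$, have a compact graph, and a Borel selection makes the multipliers measurable.

As $\mathcal H$ does not depend on $a$ or $\sigma$, the corresponding components of $q$ vanish. In particular $\alpha_t=0$. The chain rule for $\mathcal H$ gives
$$(q_t,\dot X_t,\dot a_t)\in\theta\,\big(\partial H(X_t,p_t)\times\{1\}\big)$$
with $\theta\in[0,2]$, where $\theta=2$ if $H<0$ and $\theta=0$ if $H>0$. Since $\dot a_t=1$ before $\vartheta$ and $\dot a_t=0$ after it, we obtain (b). Equation (1) is part of (B).

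Likewise, $\dot\sigma=0$ forces $\beta_t\ge0$. This means that, for a.e. $t$,
$$\mathbb E\big[(K+r)(\lambda+\|\mu\|)-\langle\zeta,b(X_T)\rangle\ \big|\ \mathcal F_t\big]\ge r.\tag{19}$$

*Nontriviality.* Suppose (2) fails. Then $\lambda=0$, $\mu=0$, and $p_t=0$ for a.e. $t<\vartheta$. Since $|q_t|\le L|p_t|$, (b) gives $q=0$, and so $p_t=\mathbb E[\zeta|\mathcal F_t]$. As $\vartheta\ge d_S(x_0)/L>0$, we get $\mathbb E\zeta=0$. Consequently
$$\mathbb E\langle\zeta,b(X_T)\rangle=\int_0^T\mathbb E\langle\zeta,b'(X_t)\dot X_t\rangle\,dt=\int_0^T\mathbb E\langle p_t,b'(X_t)\dot X_t\rangle\,dt=0,$$
because $p$ vanishes before $\vartheta$ and $\dot X$ vanishes after it. This contradicts (19). □

A stronger condition at the target gives a Kuhn–Tucker rule.

**Theorem 2.** *In Theorem 1, assume also that $h<0$ along all arcs of $\mathcal B(u_0)$, and that $H(x,\zeta)<0$ for all $x\in S(u_0)$ and all nonzero $\zeta\in N_S(x)$. Then one can take $\lambda\equiv1$.*

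*Proof.* Run the preceding proof on $[0,T+1]$ with $b=0$. Then $\mu=0$. Replace $\lambda,\xi,\zeta$ by their conditional expectations given $\mathcal F_T$. This gives a random extremal on $[0,T]$, and $\lambda\ge r/(K+r)$ by (19).

Pass to the probability with density $\lambda/\mathbb E\lambda$. Divide $\lambda,\xi,\zeta$ by $\lambda$, and divide $p_t,q_t$ by $\mathbb E[\lambda|\mathcal F_{t-}]$. Bayes' formula preserves (1), and homogeneity preserves (b)–(d). □

For instance, consider autonomous pursuit in minimal guaranteed time, with Hamiltonian $H_1$ in the space variables. Under the assumptions of Theorem 2, the costate of the clock equals $1$, and (b) gives Isaacs' equation $H_1=-1$ along the extremal.

The *capture set* consists of the initial states from which a feasible strategy exists. On its boundary, the barrier, we have the following.

**Theorem 3.** *Let $u_0$ be a feasible strategy from $x_0\notin S$, and assume the superiority condition on $S(u_0)$. Then either $x_0$ is an interior point of the capture set, or $u_0$ has a nontrivial random extremal with $\lambda\equiv0$.*

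*Proof.* Repeat the proof of Theorem 1 without the first number in (18). In case (A), the construction gives a feasible strategy from every point of $x_0+\gamma B$. In case (B), it gives a nontrivial random extremal with $\lambda=0$. □

**Remark 1.** Suppose the duration is fixed: $x=(t,y)$, $S=\{1\}\times S_1$ and $H=p^t+H_1(x,p^y)$. By separation, superiority means that no nonzero normals with $H\ge0$ add up to zero. Equivalently,
$$\sum_iH_1(x,\zeta_i)<0\quad\text{whenever }\zeta_i\in N_{S_1}(y)\text{ are not all zero and }\sum_i\zeta_i=0.\tag{20}$$
For a point target and $\dot y\in f(y)+v-A$, with $A$ and $V$ convex and compact, it says that a translate of $V$ lies in $\operatorname{int}A$. This is a strict first-order form of Pontryagin's condition [15].

If $S_1$ is convex or a $C^1$ manifold, the non-strict form of (20) is *necessary* at the endpoint $(1,y)$ of every play of a feasible strategy. Indeed, suppose the sum is positive. Then there is $c>0$ such that, for each small $\tau$, some $i$ satisfies
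$$\langle\zeta_i,y(1-\tau)-y\rangle+\tau H_1(x,\zeta_i)\ge c\tau .$$
At time $1-\tau$ switch the disturbance to a constant which nearly attains $H_1(x,\zeta_i)$. The new endpoint $y'\in S_1$ has $|y'-y|\le2L\tau$ and $\langle\zeta_i,y'-y\rangle\ge c\tau/2$. For small $\tau$ this contradicts the normality of $\zeta_i$.

Thus, for such targets, superiority is the strict form of an inequality forced by feasibility.

## 3. Examples

The first example shows that strictness in (20) is needed, and the second that randomness is needed. In both, $h\equiv-1$ and $\mathcal V$ consists of all measurable functions.

**Example 1** (Failure of Theorems 1 and 3 under non-strict superiority). Let $\chi(s)=\exp(-1/s^2)$ with $\chi(0)=0$. On $R^2$ put
$$H_0(\pi)=-|\pi|\,\chi(\pi_2/|\pi|),\qquad H_0(0)=0.$$
This function is Lipschitz, with constant $\ell$ say, and is negative off the first axis. Let $V$ be the unit circle and, following a standard representation [16], put
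$$Q(v)=\{w:\ |w|\le2\ell,\ \langle v,w\rangle\ge H_0(v)\}.$$
Then $\max_v\min_{w\in Q(v)}\langle\pi,w\rangle=H_0(\pi)$. Indeed, $v=\pi/|\pi|$ gives this value. For any $v$, write $\pi=sv+s'v'$ with $v'\perp v$, $|v'|=1$ and $s'\ge0$. Take $w=H_0(v)v-\ell v'$ if $s\ge0$, and $w=\ell v-\ell v'$ otherwise. Then $w\in Q(v)$ and $\langle\pi,w\rangle\le H_0(\pi)$.

Let $O_t$ be the rotation by the angle $t$, and $e(t)=(\cos t,\sin t)$. For $x=(t,y,z)\in R\times R^2\times R$ and $x_0=0$ consider
$$\min\ \sup_v z(1),\qquad\dot y\in O_tQ(v),\quad\dot z=\sin y_1,\qquad y(1)=0\ \text{ for all }v.$$
The non-strict form of (20) holds. Since $0\in Q(v)$, the strategy $u_0$ with $y\equiv0$ is feasible.

We show that every feasible strategy, from any initial state, has $y\equiv0$. Put $a(t,\phi)=\sup_v|\langle e(\phi),y[v](t)\rangle|$. Switching at time $t-\tau$ to the disturbance $s\mapsto\pm e(\phi-s)$ gives
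$$a(t-\tau,\phi)\le a(t,\phi)+\tau\chi(\tau)\qquad\text{for }\phi\in[t-\tau,t].$$
Moreover $e(t-\tau)=2\cos\tau\,e(t)-e(t+\tau)$. So $A(t)=\max\{a(t,t),a(t,t+\tau)\}$ satisfies
$$A(t-\tau)\le3A(t)+\tau\chi(\tau),\qquad A(1)=0 .$$
For $s<1$ and $\tau=(1-s)/N$ it follows that
$$|y[v](s)|\le\frac{3A(s)}{\sin\tau}\le3^{N+1}\frac{\tau\chi(\tau)}{\sin\tau}\to0\qquad(N\to\infty).$$
Thus $u_0$ is optimal, and $x_0$ is on the boundary of the capture set.

Take any random extremal of $u_0$, and let $\pi_t$ be the $y$-component of its costate. By homogeneity, (b) implies $\langle p_t,\dot X_t\rangle=H(X_t,p_t)$. Hence $H_0(O_{-t}\pi_t)=0$, that is, $\pi_t\in Re(t)$ for a.e. $t<1$.

The $z$-component of the costate is $\mathbb E[\lambda|\mathcal F_t]$. So (1) gives $\mathbb E\pi_t=(c_1+(1-t)\mathbb E\lambda,\ c_2)$ with constants $c_1,c_2$. Since $\sin t$, $t\sin t$ and $\cos t$ are linearly independent, $\lambda=0$.

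Now $\pi$ is a martingale. For almost all $s<t<1$ we get $\pi_s=\mathbb E[\pi_t|\mathcal F_s]\in Re(s)\cap Re(t)=\{0\}$. Finally, $H=0$ makes the costate of the clock vanish. Hence (2) fails for every random extremal.

**Example 2** (Illustration of Theorem 3). Let $y\in R\times\mathbb C\times\mathbb C=R^5$ and $A=\operatorname{diag}(0,\frac12,2)$. Put $\Gamma(Z)=(1,Z,Z^2)$ and $V=\{\Gamma(Z):|Z|=1\}$. Consider the linear pursuit problem
$$\dot y\in Ay+v+\sqrt3\,B,\qquad y(0)=0,\qquad y(1)=0\ \text{ for all }v.$$
We truncate $Ay$ outside a ball too large to be reached by time $1$. The Hamiltonian in the space variables is $\langle\pi,Ay\rangle+H_0(\pi)$, where
$$H_0(\pi)=\max_{v\in V}\langle\pi,v\rangle-\sqrt3\,|\pi|\le0 .$$
Equality holds exactly on $R_+V$. Nonzero vectors of this cone have positive first coordinate, so (20) holds. The strategy $u_0$ which cancels $v$ keeps $y\equiv0$ and is feasible.

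The initial state is on the barrier. To see this, let $\phi_t$ be a standard Brownian motion. Then $M_t=e^{At}\Gamma(e^{i\phi_t})$ is a martingale. For a feasible strategy from $y_0$ put
$$f_t(\pi)=\sup_v\langle\pi,e^{-At}y[v](t)\rangle,$$
a convex function of $\pi$. Switching at time $s$ to the constant disturbance $e^{-As}M_s\in V$ gives $f_t(M_s)\ge f_s(M_s)-C(t-s)^2$. By Jensen's inequality and refinement of partitions,
$$0=\mathbb Ef_1(M_1)\ge\langle\Gamma(1),y_0\rangle.$$
So capture is impossible from $(\varepsilon,0,0)$ when $\varepsilon>0$.

By Theorem 3, $u_0$ has a nontrivial random extremal with $\lambda=0$. Take any such extremal, and let $\pi_t$ be a right-continuous version of the space part of its costate. As in Example 1, $H_0(\pi_t)=0$, so $\pi_t=\ell_t\Gamma(Z_t)$ for $t<1$, with $\ell_t\ge0$ and $|Z_t|=1$. By (1), $e^{At}\pi_t$ is a martingale. In particular $\ell_t$ is a martingale, and it is not identically zero by (2) and (b).

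Pass to the probability with density proportional to $\ell_{1-}$. Under it $\ell_t>0$, and $e^{t/2}Z_t$ and $e^{2t}Z_t^2$ are martingales on $[0,1)$. Hence
$$\mathbb E|Z_{t+s}-Z_t|^4=6-8e^{-s/2}+2e^{-2s}\le3s^2,$$
and $Z$ is continuous by Kolmogorov's criterion. Write $Z_t=e^{i\psi_t}$. By Itô's formula, $i\psi_t+\frac12(t-\langle\psi\rangle_t)$ is a local martingale. By Lévy's theorem, $\psi_t-\psi_0$ is a Brownian motion.

Thus, with positive probability, the costate has infinite variation on every subinterval of $(0,1)$. No deterministic costate exists here, nor one composed of classical arcs and finitely many jumps.

## 4. Final remarks

Without disturbances, the maximum principle needs no qualification at the target [3], and Theorem 1 does not replace that result. Example 1 shows that guaranteed control is different, even with convex velocity sets and an affine target.

The superiority condition is of first order. It fails when two inertial objects must meet exactly in position at a fixed time, and that case is not covered here. It would be useful to know whether a higher-order condition gives a nontrivial costate on $[0,\vartheta)$ for nonlinear systems.

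Sections were avoided by working with the Hamiltonian and replacing the Lusternik theorem with Lemma 2. This uses the finite dimension of the state space. The abstract problems of [8] in Banach spaces are not treated.

## References

[1] F. Cagnetti, D. Gomes and H. V. Tran, *Aubry–Mather measures in the nonconvex setting*, SIAM J. Math. Anal. **43** (2011), 2601–2629.

[2] P. Cardaliaguet, *Nonsmooth semipermeable barriers, Isaacs' equation, and application to a differential game with one target and two players*, Appl. Math. Optim. **36** (1997), 125–146.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] L. C. Evans, *Adjoint and compensated compactness methods for Hamilton–Jacobi PDE*, Arch. Ration. Mech. Anal. **197** (2010), 1053–1088.

[5] A. F. Filippov, *Classical solutions of differential equations with multi-valued right-hand side*, SIAM J. Control **5** (1967), 609–621.

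[6] A. D. Ioffe and V. M. Tihomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[7] R. Isaacs, *Differential Games*, Wiley, New York, 1965.

[8] P. Q. Khanh and L. M. Luu, *Necessary optimality conditions in problems involving set-valued maps with parameters*, Acta Math. Vietnam. **26** (2001), 279–295.

[9] A. N. Krasovskii and N. N. Krasovskii, *Control under Lack of Information*, Birkhäuser, Boston, 1995.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, New York, 1988.

[11] Yu. S. Ledyaev, *The maximum principle for optimal strategies in differential games*, Dokl. Akad. Nauk SSSR **308** (1989), 41–45.

[12] Yu. S. Ledyaev and E. F. Mishchenko, *Conditions for the optimality of strategies in differential games of fixed duration*, Differ. Uravn. **23** (1987), 244–255.

[13] A. A. Melikyan, *Generalized Characteristics of First Order PDEs*, Birkhäuser, Boston, 1998.

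[14] P.-A. Meyer and W. A. Zheng, *Tightness criteria for laws of semimartingales*, Ann. Inst. H. Poincaré Probab. Statist. **20** (1984), 353–372.

[15] L. S. Pontryagin, *Linear differential games I, II*, Soviet Math. Dokl. **8** (1967), 769–771, 910–912.

[16] A. I. Subbotin, *Generalized Solutions of First-Order PDEs*, Birkhäuser, Boston, 1995.

[17] R. B. Vinter, *Minimax optimal control*, SIAM J. Control Optim. **44** (2005), 939–968.

[18] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
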